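# Error Exponents and Sharp Thresholds in Multi-image Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can several noisy, translated copies of an unknown image be aligned? Aguerrebere, Delbracio, Bartesaghi and Sapiro addressed this question with Cramér–Rao and Ziv–Zakai lower bounds. We determine the behavior of the optimal mean squared error itself, in their flat spectrum model, as the range of the shifts grows. The shifts are real valued, and the number of images may be fixed or grow at any speed. Below a first explicit signal-to-noise ratio (SNR), the error is asymptotic to the prior variance. Above a second one, the Cramér–Rao bound is attained. In between, the error is a power of the shift range, and we find the exponent. The closed-form Ziv–Zakai bound misplaces both thresholds, and below the second it is too small by a power of the shift range.

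## I. Introduction

Multi-image alignment is the task of recovering the displacements among several noisy views of one scene. It precedes averaging in burst photography, astronomy and electron microscopy, where a single frame may be dominated by noise. Two questions are central there. At which SNR does alignment become possible? At which SNR does it become as precise as the Fisher information allows?

Aguerrebere *et al.* [1] studied these questions for $K+1$ images with shifts in a range of $D$ pixels. They computed the Cramér–Rao bound and, extending work of Weinstein and Weiss [2], a closed-form approximation of the extended Ziv–Zakai bound (EZZB) [3]. From the latter they read off two SNR thresholds that depend on $K$. Tightness was examined by simulation, there and in [4].

Sharp results exist for related problems. For a known waveform, the threshold effect in delay estimation is a phase transition [5], closely tied to the decoding of orthogonal signals [6]. Romanov, Bendory and Ordentlich [7] found the threshold for matching a cyclic shift against a known Gaussian template, and showed that it also governs the estimation of an unknown template from many copies. Raman and Varshney [8] analyzed joint discrete registration by multi-information. For a fixed finite group, the probability of recovering all labels is known in the critical window [9], [10]. The closest result to our first threshold is that of Wang and Hu [11], who proved that total correlation per view decides when several shuffled views of a common Gaussian database can be matched. They treat a fixed or subpolynomial number of views. None of these results gives the mean squared error of real-valued shifts of an unknown image.

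In this work we prove matching upper and lower bounds on that error, with no restriction on the growth of $K$. Two kinds of failure compete: one image may be lost while the others stay aligned, or the whole group may fall apart. The more likely of the two determines the exponent.

Several tools are borrowed. The function $\psi$ below is the classical exponent for orthogonal signals [6, Ch. 8]. Bounding the true score once per error pattern, before a union bound, is done in [6] and [11]. Deducing failure below a threshold from a small divergence to a product law is a theme of all-or-nothing results [11], [12]. Aligning against an estimated template appears in [7], and leaving the aligned image out of that template in [10].

Section II gives the model. Section III states the main theorem and the lower bounds, and Section IV compares them with [1]. Section V presents the estimators that attain them, and Section VI concludes. The proofs are in the appendices.

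## II. Multi-image registration over a large shift range

### A. Image model

We use the full-band flat spectrum model of [1]. Images have $N_p=n^d$ pixels, with $n$ odd. The case $d=2$ is image alignment and $d=1$ is time delay estimation. Let $\Omega\subset[-\pi,\pi]^d$ contain one frequency from each pair $\pm\omega$ of nonzero DFT frequencies, and let $M=|\Omega|=(N_p-1)/2$. We observe $m=K+1$ images

$$z_i(\omega)=\sqrt s\,u(\omega)e^{-\mathrm i\omega\cdot\tau_i}+w_i(\omega),\qquad \omega\in\Omega,\quad i=0,\dots,K. \tag{1}$$

All $u(\omega)$ and $w_i(\omega)$ are independent standard complex Gaussians. The per-pixel SNR $s$ is known; the quantity $\mathrm{SNR}_w$ of [1] is $2\pi^2s/3$. The reference has $\tau_0=0$, and $\tau_1,\dots,\tau_K$ are independent and uniform on $[0,D)^d$. We put $L=D^d$.

### B. Performance measures

By symmetry it suffices to estimate one coordinate of one shift. The optimal expected error and the optimal worst-case error are

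$$\mathcal R=\inf_{\hat\tau}\mathbb E(\hat\tau_{1,1}-\tau_{1,1})^2,\qquad \mathcal R_{\max}=\inf_{\hat\tau}\sup_\tau\mathbb E_\tau(\hat\tau_{1,1}-\tau_{1,1})^2,$$

where the infima run over all estimators.

Let $\sigma^2=M^{-1}\sum_\Omega\omega_1^2$, which tends to $\pi^2/3$. By [1, Sec. IV], the Fisher information matrix and the Cramér–Rao bound are

$$\varrho\,(m\mathbf I_K-\mathbf 1\mathbf 1^T)\otimes\mathbf I_d,\qquad \mathrm{CRBS}=\frac{2}{m\varrho},\qquad\text{where }\ \varrho=\frac{2\sigma^2Ms^2}{1+ms}. \tag{2}$$

Put $\nu_k=ks^2/(1+(k+1)s)$. The total correlation of the aligned images is

$$\mathcal C(s)=M\big[m\log(1+s)-\log(1+ms)\big]=M\sum_{k=1}^K\log(1+\nu_k).$$

Our results involve two normalized signal strengths,

$$a=\frac{M\nu_K}{\log L},\qquad b=\frac{\mathcal C(s)}{K\log L}.$$

The first measures the information that one image shares with all the others. The second measures the information in the whole group per unknown shift.

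**Asymptotic regime.** Throughout, $d$ is fixed, $D\to\infty$ and $D\le n/10$. The number $K$ is constant or tends to infinity at any speed. We assume $a\to\alpha\in(0,\infty)$ and $b\to\beta$.

Since $(k/K)\nu_K\le\nu_k\le\nu_K$, concavity of the logarithm gives

$$\tfrac M2\log(1+\nu_K)\le b\log L\le M\nu_K. \tag{3}$$

As $\log L=o(M)$, we have $\nu_K\to0$, $s\to0$ and $\alpha/2\le\beta\le\alpha$. For constant $K$, $\beta=\alpha m/(2K)$. Also, $\mathrm{CRBS}=K/(\sigma^2ma\log L)$ is of order $1/\log L$.

## III. Performance limits: flat spectrum images

For $x\ge1$ define

$$\psi(x)=\begin{cases}(\sqrt x-1)^2,&1\le x\le4,\\ x/2-1,&x\ge4.\end{cases}$$

For $\beta>1$ let

$$E=\min\{\psi(\alpha),\,K\psi(\beta)\}, \tag{4}$$

which is read as $E=\psi(\alpha)$ when $K\to\infty$.

**Theorem 1.** *In the regime of Section II, the following hold.*

1. *If $\beta<1$, then $\mathcal R=(1-o(1))\,D^2/12$.*
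2. *If $\beta>1$ and $dE\le2$, then $\mathcal R=D^{\,2-dE+o(1)}$.*
3. *If $\beta>1$ and $dE>2$, then $\mathcal R_{\max}=(1+o(1))\,\mathrm{CRBS}$. Moreover, $\mathcal R=(1+o(1))\,\mathrm{CRBS}$ when $K=O(D)$, and $\frac12-o(1)\le\mathcal R/\mathrm{CRBS}\le1+o(1)$ for every $K$.*

The lower bounds are the next three propositions. The upper bounds come from the constant estimate $D/2$ and from Proposition 4 in Section V.

**Proposition 1 (saturation, Appendix D).** *If $\beta<1$, then $\mathcal R\ge(1-o(1))D^2/12$.*

**Proposition 2 (outliers, Appendix E).** *If $\beta>1$, then $\mathcal R\ge D^2L^{-E-o(1)}$.*

**Proposition 3 (local errors, Appendix F).** *We always have $\mathcal R_{\max}\ge(1-o(1))\,\mathrm{CRBS}$ and $\mathcal R\ge(\frac12-o(1))\,\mathrm{CRBS}$. If $K=O(D)$, then $\mathcal R\ge(1-o(1))\,\mathrm{CRBS}$.*

## IV. Comparison with the Ziv–Zakai bound

In this section $d=2$. Theorem 1 divides the SNR axis into three regions.

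**i) Saturation ($\beta<1$).** The images do not reduce the prior variance by any fixed fraction.

**ii) Transition ($\beta>1$, $\alpha<4$).** Shifts can be recovered with probability tending to one, but rare outliers dominate the error. The term $K\psi(\beta)$ in (4) describes a failure of the whole group. For constant $K\ge2$ it is the smaller term just above $\beta=1$. The term $\psi(\alpha)$ describes the loss of a single image, and it takes over at higher SNR.

**iii) Efficiency ($\alpha>4$).** The Cramér–Rao bound is attained. For every $K$, the condition $E>1$ is equivalent to $\alpha>4$. Indeed, $\psi(4)=1$, and for constant $K$ the inequality $\alpha>4$ gives $\beta>2m/K\ge(1+K^{-1/2})^2$, so that $K\psi(\beta)>1$.

The thresholds are thus the solutions of $b=1$ and $a=4$. In the two extreme regimes they have the following asymptotic values of $s$.

| | $K\ll N_p/\log D$ | $K\gg N_p/\log D$ |
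|---|---|---|
| Alignment becomes possible | $\sqrt{\dfrac{8\log D}{(K+1)N_p}}$ | $\dfrac{4\log D}{N_p}$ |
| CRBS is attained | $\sqrt{\dfrac{16\log D}{KN_p}}$ | $\dfrac{16\log D}{N_p}$ |

More images lower both thresholds like $K^{-1/2}$, until $K$ is of order $N_p/\log D$.

The parameter $\kappa_2$ in the closed-form bound of [1] is our $\nu_K$. Expanding that bound for small $\nu_K$ gives

$$\mathrm{EZZB}_w=(1+o(1))\,\mathrm{CRBS}+D^2e^{-(1+o(1))N_p\nu_K/4}=(1+o(1))\,\mathrm{CRBS}+D^{2-\alpha+o(1)}.$$

Since $2\psi(\alpha)<\alpha$, this is smaller than $\mathcal R$ by a power of $D$ throughout regions i) and ii).

The bound also meets the Cramér–Rao bound at $\alpha=2$, whereas the true point is $\alpha=4$. For example, with two images and $\alpha$ slightly above 2, it is of order $1/\log D$, while the optimal error is about $D^{1.66}$. Finally, [1] places the end of saturation at a bounded value of $N_p\nu_K$. The true value is asymptotically between $4\log D$ and $8\log D$.

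## V. Tightness of the bounds

Write $e_t(\omega)=e^{\mathrm i\omega\cdot t}$, $\langle f,g\rangle=\operatorname{Re}\sum_\Omega f\bar g$ and $\|f\|^2=\langle f,f\rangle$. The likelihood of candidate shifts $t_i$ in (1) is an increasing function of $\|\sum_ie_{t_i}z_i\|^2$.

**Constant $K$.** We use the maximum likelihood estimator (MLE) over $[-1,D+1]^{dK}$.

**Growing $K$.** We set images 0 and 1 aside and align a group of the others by maximum likelihood on a grid. Their sum is a template, to which images 0 and 1 are then matched separately.

**Proposition 4 (Appendices A–C).** *If $\beta>1$, these estimators satisfy*

$$\sup_\tau\mathbb E_\tau(\hat\tau_{1,1}-\tau_{1,1})^2\le(1+o(1))\,\mathrm{CRBS}+D^2L^{-E+o(1)},$$

*and $\hat\tau_1-\tau_1\to0$ in probability, uniformly in $\tau$.*

## VI. Conclusions

For flat spectrum images, alignment becomes possible when the total correlation exceeds $K\log L$, the entropy of the shifts at pixel resolution. In two dimensions it becomes efficient when one image shares $4\log L$ nats with the others. Formula (4) gives the error between these points.

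The results are asymptotic, and the factors $D^{o(1)}$ may matter for small ranges. We have not treated the boundary $\beta=1$ or spectra that are not flat. For $K\gg D$, the constant of $\mathcal R$ in the efficient region is determined only within a factor of two. The template for growing $K$ uses exhaustive search, and we do not know whether a fast method reaches the same thresholds.

## Appendix A. Maximizing a sum of correlations

The letter $C$ denotes constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The aligned images are $y_i=e_{\tau_i}z_i$. Shifts preserve white noise, so we may write $y_i=\sqrt s\,u+w_i$. Let

$$\kappa(t)=\frac1M\sum_\Omega\cos(\omega\cdot t)=\frac1{N_p-1}\Big(\prod_{j=1}^d\frac{\sin\pi t_j}{\sin(\pi t_j/n)}-1\Big).$$

Each derivative of $\kappa$ is bounded uniformly in $n$, and $\nabla^2\kappa(0)=-\sigma^2\mathbf I$. The product formula gives

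$$|\kappa(t)|\le C/|t|,\qquad 1-\kappa(t)\ge\min(1,|t|^2)/C\qquad\text{for }|t|_\infty\le n/2. \tag{5}$$

**Lemma 1.** *Let $(f(\omega),g(\omega))$, $\omega\in\Omega$, be independent centered jointly Gaussian pairs with $\mathbb E|f(\omega)|^2\,\mathbb E|g(\omega)|^2\le v^2$. Let $F(t)=\langle e_tf,g\rangle-\mathbb E\langle e_tf,g\rangle$. For every unit cube $\mathcal Q$, $1\le q\le M$ and $0\le x\le1$,*

$$\big\|\,\|F\|_{C^2(\mathcal Q)}\big\|_q\le Cv\sqrt{qM},\qquad \mathbb P\big(\|F\|_{C^2(\mathcal Q)}>xvM\big)\le3e^{-x^2M/C}.$$

*If instead $f$ is standard white noise and $g$ is deterministic, the moment bound is $C\|g\|\sqrt q$.*

*Proof.* Let $t_0$ be the center of $\mathcal Q$. For a multi-index $j$, the variable $\pi^{-|j|}\partial^jF(t_0)$ is a sum of $M$ independent centered terms of subexponential norm at most $Cv$. By Bernstein's inequality its $L^q$ norm is at most $Cv(\sqrt{qM}+q)$. In the last case it is Gaussian with variance at most $\|g\|^2$.

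Taylor's series bounds $\|F\|_{C^2(\mathcal Q)}$ by $\sum_{|l|\le2}\sum_j|\partial^{j+l}F(t_0)|/j!$. Minkowski's inequality and $\sum_j\pi^{|j|}/j!=e^{\pi d}$ give the moment bounds. Markov's inequality with $q=x^2M/C$ gives the tail bound, which is trivial if this $q$ is below 1. ∎

The next lemma serves both estimators, so in it $m\ge2$ is any fixed integer. Fix $\lambda>2/m$, and let $\Lambda=(2\lambda+o(1))\log L$ and $U=[-5D,5D]^d$. For $0\le i<j<m$, let $X_{ij}$ be a smooth random function on $U$, and put $X^\circ_{ij}=X_{ij}-\mathbb EX_{ij}$. We assume the following.

- **(H1)** $\|\mathbb EX_{ij}-\kappa\|_{C^2(U)}\to0$ and $\nabla\mathbb EX_{ij}(0)=0$.
- **(H2)** $\big\|\,\|X^\circ_{ij}\|_{C^2(\mathcal Q)}\big\|_q\le C\sqrt{q/\Lambda}$ for all unit cubes $\mathcal Q\subset U$ and $1\le q\le M$.
- **(H3)** Uniformly in $t_{ij}\in U$ and $x_{ij},x'_{ij}\in[-1,1]$,
$$\log\mathbb E\exp\Big(\Lambda\sum_{i<j}\big[x_{ij}X^\circ_{ij}(t_{ij})+x'_{ij}X^\circ_{ij}(0)\big]\Big)=\frac\Lambda2\sum_{i<j}\big[x_{ij}^2+x_{ij}'^{\,2}+2x_{ij}x'_{ij}\kappa(t_{ij})\big]+o(\Lambda).$$
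- **(H4)** The vector $(\nabla X_{ij}(0))_{i<j}$ has covariance $(\sigma^2\mathbf I+o(1))/\Lambda$.

For $\delta=(\delta_1,\dots,\delta_{m-1})$ and $\delta_0=0$, put $F(\delta)=\sum_{i<j}X_{ij}(\delta_j-\delta_i)$. Let $\hat\delta$ maximize $F$ over a closed box that contains $\{|\delta|_\infty\le\frac12\}$ and on which all $\delta_j-\delta_i$ lie in $U$. Define

$$\mathbf H=(m\mathbf I_{m-1}-\mathbf 1\mathbf 1^T)\otimes\mathbf I_d,\qquad \xi=(\sigma^2\mathbf H)^{-1}\nabla F(0).$$

By (H1) and (H4), $\nabla F(0)$ is centered with covariance $(\sigma^2\mathbf H+o(1))/\Lambda$. The diagonal entries of $\mathbf H^{-1}$ are $2/m$. Hence each coordinate of $\xi$ is centered with variance $(2+o(1))/(m\sigma^2\Lambda)$.

**Lemma 2.** *Let $E'=\min\{\psi((m-1)\lambda),\,(m-1)\psi(m\lambda/2)\}$. Then $\hat\delta\to0$ in probability, and*

$$\mathbb E|\hat\delta-\xi|^2\le o(1/\Lambda)+D^2L^{-E'+o(1)}.$$

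*Proof.* Fix a small $\eta>0$. Let $R=D^\varepsilon$, with $0<\varepsilon\le\eta$ chosen below.

**Large errors.** Apply (H2) with $q=(E'+1)\log L$ to $O(L)$ cubes covering $U$. Outside an event of probability $O(L^{-E'})$, all $X_{ij}$ have bounded Lipschitz constants. Take a grid in the box with sufficiently small constant mesh. Outside that event, $|\hat\delta|_\infty>R$ implies that some grid point $\delta$ satisfies

$$|\delta|_\infty>R/2,\qquad F(\delta)\ge F(0)-\eta. \tag{6}$$

For a grid point with $|\delta|_\infty>R/2$, join $i$ and $j$ when $|\delta_i-\delta_j|_\infty\le R/(2m)$. This graph has $r+1\ge2$ components. Fix the partition into components. It arises from $O(L^{r+m\varepsilon})$ grid points. The number $p$ of pairs that it separates satisfies

$$p\ge\binom m2-\binom{m-r}2=\frac{r(2m-1-r)}2,$$

and $\kappa(\delta_j-\delta_i)=o(1)$ for these pairs, by (5).

Let $Y$ be the sum of $X_{ij}(0)$ over the separated pairs. For $\theta\in[\frac12,1]$, (H1) and (H3) give

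$$\mathbb P(Y<\theta p)\le L^{-\lambda p(1-\theta)^2+o(1)}, \tag{7}$$

$$\mathbb E\,e^{\Lambda[\theta(F(\delta)-F(0)+\eta)+(2\theta-1)(Y-\theta p)]}\le L^{-\lambda p[\theta^2+(1-\theta)^2]+2\lambda\eta+o(1)}. \tag{8}$$

To check (8), take logarithms and divide by $\Lambda$. Up to $o(1)$, a pair inside a component contributes $-\theta(1-\theta)(1-\kappa(\delta_j-\delta_i))\le0$. A separated pair contributes

$$(\theta-1)+\tfrac12\theta^2+\tfrac12(1-\theta)^2-(2\theta-1)\theta=-\tfrac12\big[\theta^2+(1-\theta)^2\big].$$

Put $x=\lambda p/r$, so that $x\ge\lambda(2m-1-r)/2\ge\lambda m/2>1$. If $x\le4$, take $\theta=x^{-1/2}$, use (7) once, and use (8) at every grid point with this partition. If $x>4$, take $\theta=\frac12$. Then $Y$ drops out of (8), and (7) is not needed. In both cases, (6) holds at some grid point with this partition with probability at most $L^{-r\psi(x)+C\eta+o(1)}$.

The function $\psi$ is increasing. It is also log-concave on $(1,\infty)$, because its logarithmic derivative equals $1/(x-\sqrt x)$ for $x\le4$ and $1/(x-2)$ for $x\ge4$. So $r\,\psi(\lambda(2m-1-r)/2)$ is log-concave in $r\in[1,m-1]$, and its minimum is at an endpoint. This minimum is $E'>0$. Summing over partitions,

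$$\mathbb P(|\hat\delta|_\infty>R)\le L^{-E'+C\eta+o(1)}.$$

**Small errors.** By (H1), and (H2) with $q=\eta^2\Lambda/C$, all $X_{ij}$ are within $\eta$ of $\kappa$ in $C^2([-2R,2R]^d)$, outside an event of probability $O(L^{\varepsilon-\eta^2/C})$. Choose $\varepsilon$ so small that $R^2$ times this probability is $o(1/\Lambda)$.

Suppose that this approximation holds and that $|\hat\delta|_\infty\le R$. Then $F(\hat\delta)\ge F(0)$ and (5) force $|\hat\delta|\le C\sqrt\eta$. Thus $\hat\delta$ is an interior maximum, and

$$0=\nabla F(\hat\delta)=\nabla F(0)-\big(\sigma^2\mathbf H+O(\sqrt\eta)\big)\hat\delta.$$

It follows that $|\hat\delta-\xi|\le C\sqrt\eta\,|\xi|$.

By (H2), $\mathbb E|\xi|^4=O(\Lambda^{-2})$, so events of vanishing probability contribute $o(1/\Lambda)$ to $\mathbb E|\xi|^2$. Altogether,

$$\mathbb E|\hat\delta-\xi|^2\le(C\eta+o(1))/\Lambda+D^2L^{-E'+C\eta+o(1)}.$$

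Since $\eta$ is arbitrary, both claims follow. ∎

The lemma holds for every sequence that satisfies its hypotheses. Its conclusions are therefore uniform over any family in which the hypotheses are uniform.

## Appendix B. Upper bound: constant number of images

Take

$$X_{ij}(t)=\frac{\langle e_ty_j,y_i\rangle}{Ms},\qquad \Lambda=2Ms^2,\qquad\lambda=\frac\alpha K.$$

Then $\hat\delta=\hat\tau-\tau$ is the error of the MLE. Also $m\lambda/2=\beta>1$ and $E'=E$.

We have $\mathbb EX_{ij}=\kappa$, which gives (H1), and Lemma 1 gives (H2). The vector $y(\omega)=(y_i(\omega))_i$ has covariance $\Sigma=\mathbf I+s\mathbf 1\mathbf 1^T$. Before centering, the exponent in (H3) is $\sum_\omega y(\omega)^*B_\omega y(\omega)$. Here $B_\omega$ is Hermitian with zero diagonal and entries $s(x_{ij}e^{\mathrm i\omega\cdot t_{ij}}+x'_{ij})$ for $i<j$. Each frequency contributes

$$-\log\det(\mathbf I-\Sigma B_\omega)-\operatorname{tr}(\Sigma B_\omega)=\tfrac12\operatorname{tr}B_\omega^2+O(s^3).$$

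Summing over $\omega$ gives (H3), because $Ms^3=o(\Lambda)$. Similarly, (H4) follows from $\operatorname{Cov}(y^*By,y^*B'y)=\operatorname{tr}(\Sigma B\Sigma B')$ and $\Sigma=\mathbf I+O(s)$.

Finally, $2/(m\sigma^2\Lambda)=(1+o(1))\,\mathrm{CRBS}$. Proposition 4 follows from Lemma 2 and the inequality $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^{\,2}$, with $\epsilon\to0$ slowly. ∎

## Appendix C. Upper bound: growing number of images

Let $K\to\infty$. Call an event *negligible* if its probability is smaller than every fixed power of $1/L$. All estimates below are uniform in $\tau$.

**Choice of images.** Fix a large constant $c_0$. The template uses $k=\min(K-1,\lfloor c_0/s\rfloor)$ images other than 0 and 1, so $k\to\infty$. Put

$$c=ks\le c_0,\qquad \mathcal C_j=M[js-\log(1+js)],\qquad a'=\frac{Mks^2}{(1+c)\log L},\qquad b'=\frac{\mathcal C_k}{k\log L}.$$

If $k=K-1$, then $a'-a\to0$ and $b'-b\to0$, since $s\to0$ and $Ms^2=o(\log L)$. Otherwise $c=c_0-o(1)$, and we use $Ms/\log L\ge a\ge b$. In both cases,

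$$\frac{c_0\,\alpha}{1+c_0}-o(1)\le a'\le\alpha+o(1),\qquad b'\ge\Big(1-\frac{\log(1+c_0)}{c_0}\Big)\beta-o(1).$$

We take $c_0$ so large that eventually $b'\ge1+\zeta$ for a constant $\zeta>0$. Note that $Mc^2=(1+c)a'k\log L$ is of order $k\log L$.

Fix a small $\eta>0$ and then a much smaller $\gamma>0$. The constants $C$ may depend on $c_0$, but not on $\eta$ or $\gamma$. The candidate shifts $t_i$ of the $k$ images range over the grid $(\gamma\mathbb Z\cap[0,D])^d$. A *configuration* is the corresponding vector of errors $\delta_i=t_i-\tau_i$. For a set $B$ of these images, put

$$V_B=\sum_{i\in B}e_{\delta_i}y_i,\qquad\varphi_B=\sum_{i\in B}e_{\delta_i}.$$

We omit $B$ when it contains all $k$ images. The template is $V$ at a configuration $\hat\delta$ that maximizes $\|V\|^2$.

**Core and remainder.** Given a configuration, remove, by a fixed rule, a group of at least $\gamma k$ indices whose errors lie within distance $1/\gamma$ of one of them. Repeat as long as possible. Let $B$ be the set of removed indices and $S$ the remainder. We call $(B,(\delta_i)_{i\in B})$ the *core*.

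There are at most $1/\gamma$ groups. Once the center of a group is chosen, each other member has boundedly many possible positions. Hence the number of cores is $e^{O(k+\log L)}=e^{o(k\log L)}$. In the remainder, each error has fewer than $\gamma k$ errors within distance $1/\gamma$, so (5) gives

$$\|\varphi_S\|^2=M\sum_{i,j\in S}\kappa(\delta_i-\delta_j)\le C\gamma Mk^2. \tag{9}$$

**Typical behavior.** Call a full or partial configuration, with index set $B$, *$\varepsilon$-typical* if the functions

$$\frac{\langle e_tV_B,V_B\rangle-\sum_\Omega(|B|+s|\varphi_B|^2)\cos(\omega\cdot t)}{Mkc},\qquad\frac{\langle e_tu,V_B\rangle-\sqrt s\,\langle e_t,\varphi_B\rangle}{Mk\sqrt s}$$

have norm at most $\varepsilon$ in $C^2([-7D,7D]^d)$. Both are centered, and $\mathbb E|V_B(\omega)|^2\le k(1+c)$. By Lemma 1, for $\varepsilon\le1$ typicality fails with probability at most $CL\exp(-\varepsilon^2k\log L/C)$.

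Let $\delta^*$ be the configuration of the grid points nearest to the true shifts. The number of configurations with $|S|\le\eta k$ is at most $e^{(\eta+o(1))k\log L}$. By Lemma 1 and union bounds, the following hold outside a negligible event:

- (a) $|\langle e_tu,u\rangle-M\kappa(t)|\le\gamma M$ on $[-2D,2D]^d$;
- (b) $\delta^*$ and all cores are $\gamma$-typical;
- (c) all configurations with $|S|\le\eta k$ are $C\sqrt\eta$-typical.

At $\delta^*$ we have $\|\varphi\|^2\ge Mk^2(1-C\gamma^2)$. So (b) implies that the maximizer satisfies

$$\|V\|^2\ge Mk(1+c)-C\gamma Mkc. \tag{10}$$

**Large remainders do not occur.** Fix a configuration with $|S|>\eta k$, and let $j=|B|$. Write $V=A+g$, where

$$A=V_B+\sqrt s\,\varphi_Su,\qquad g=\sum_{i\in S}e_{\delta_i}w_i.$$

Then $g$ is white noise of variance $k-j$, independent of $A$. Expanding the square,

$$\|A\|^2=\|V_B\|^2+2\sqrt s\sum_{i\in S}\langle e_{\delta_i}u,V_B\rangle+s\sum_{i,l\in S}\langle e_{\delta_i-\delta_l}u,u\rangle.$$

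Apply (a) and (b) to these terms, and then use (9) and $\|\varphi_B\|\le j\sqrt M$. This gives

$$\|A\|^2\le Mj+s\|\varphi\|^2+4\gamma Mkc\le Mj(1+js)+C\sqrt\gamma\,Mkc. \tag{11}$$

Gaussian integration gives

$$\mathbb E\Big[\exp\frac{s\|A+g\|^2}{1+c}\,\Big|\,A\Big]=\Big(\frac{1+c}{1+js}\Big)^M\exp\frac{s\|A\|^2}{1+js}.$$

By Markov's inequality, (10) and (11) hold together with probability at most

$$\exp\big(-\mathcal C_k+\mathcal C_j+C\sqrt\gamma\,Mc^2\big).$$

The function $j\mapsto\mathcal C_j$ is convex and vanishes at 0. Hence $\mathcal C_k-\mathcal C_j\ge|S|\,\mathcal C_k/k=|S|\,b'\log L$. There are at most $L^{|S|}e^{o(k\log L)}$ configurations with a given value of $|S|$. The sum over all configurations with $|S|>\eta k$ is therefore at most

$$\exp\big(-(\zeta\eta-C\sqrt\gamma-o(1))\,k\log L\big),$$

which is negligible for small $\gamma$.

**Quality of the template.** Outside a negligible event, $\hat\delta$ is thus $C\sqrt\eta$-typical, by (c). Together with (10), this gives $\|\varphi\|^2\ge Mk^2(1-C\sqrt\eta)$.

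Since $\|\varphi\|^2=\sum_i\langle\varphi,e_{\hat\delta_i}\rangle$, some $t_0=\hat\delta_i\in[-D,D]^d$ has $\langle\varphi,e_{t_0}\rangle\ge Mk(1-C\sqrt\eta)$. As $|\varphi|\le k$, we obtain

$$\|\varphi-ke_{t_0}\|^2\le C\sqrt\eta\,Mk^2,\qquad\sum_\Omega\big|k^2-|\varphi|^2\big|\le C\sqrt\eta\,Mk^2.$$

Typicality and the Cauchy–Schwarz inequality now give, in $C^2([-7D,7D]^d)$,

$$\frac{\sqrt s\,\langle e_tu,V\rangle}{Mc}=\kappa(t-t_0)+O(\eta^{1/4}),\qquad\frac{\langle e_tV,V\rangle}{Mk(1+c)}=\kappa(t)+O(\eta^{1/4}). \tag{12}$$

This holds for every large $c_0$ and every sufficiently small $\eta$. By a diagonal choice of $c_0,\eta,\gamma$, we may assume that $a'\to\alpha$ and that the errors in (12) are $o(1)$, still outside a negligible event.

**Matching images 0 and 1.** For $i=0,1$, let $\hat t_i$ maximize $\langle e_tz_i,V\rangle$ over $[-2D,3D]^d$. Set $\hat\tau_1=\hat t_1-\hat t_0$.

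Condition on $u$ and the template images, and assume (12). The first function in (12) has a critical point $t_0'=t_0+o(1)$. Put

$$X^{(i)}(t)=\frac{\langle e_{t+t_0'}y_i,V\rangle}{Mc},\qquad\Lambda=2a'\log L.$$

The two fields are conditionally independent and Gaussian. Their mean is the first function in (12), evaluated at $t+t_0'$. Their covariance at lag $t$ is

$$\frac{\langle e_tV,V\rangle}{2M^2c^2}=\frac{\kappa(t)+o(1)}{\Lambda}\qquad\text{in }C^2(U).$$

This gives (H1), (H3) and (H4), and the last part of Lemma 1 gives (H2). So Lemma 2 applies to each field, with two indices, $\lambda=\alpha>1$ and $E'=\psi(\alpha)$.

The maximizers are $\hat\delta^{(i)}=\hat t_i-\tau_i-t_0'$, so $\hat\tau_1-\tau_1=\hat\delta^{(1)}-\hat\delta^{(0)}$. The linear terms $\xi^{(0)},\xi^{(1)}$ are independent and centered. Each coordinate of their difference has variance $(2+o(1))/(\sigma^2\Lambda)=(1+o(1))\,\mathrm{CRBS}$. The error is always $O(D)$, so the negligible event does not affect the bound. Proposition 4 follows as in Appendix B. ∎

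## Appendix D. Lower bound: saturation

We first show that the data are close in divergence to independent images. A symmetry between the digits of the shifts then shows that even the leading digit cannot be learned.

Divide all images by $\sqrt{1+s}$, and let $Q$ be the law of independent standard white images. For every $\tau$ we have $\mathrm{KL}(P_{z|\tau}\|Q)=\mathcal C(s)$. Consider the model with shift range $\Delta$ in place of $D$, let $f=\tau\bmod1$, and define

$$\Phi_s(\Delta)=\mathbb E\,\mathrm{KL}(P_{z|f}\|Q)=\mathcal C(s)-I(\tau;z\mid f)\ge0.$$

This is nondecreasing in $s$, by data processing. Indeed, the map $z\mapsto\sqrt\theta\,z+\sqrt{1-\theta}\,w$, with fresh white noise $w$, preserves $Q$ and multiplies the correlation $s/(1+s)$ by $\theta$.

**The divergence is small.** Fix $\vartheta\in(\beta,1)$ and a power of two $q\ge2$. Let

$$J=\lfloor(1-\vartheta)\log_qD\rfloor,\qquad\Delta_0=D/q^J=D^{\vartheta+o(1)}.$$

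Given $\varepsilon>0$, choose $s'$ with $\mathcal C(s')=(1+\varepsilon)Kd\log\Delta_0$. Eventually $s'>s$, because $\vartheta>\beta$.

The model with SNR $s'$ and range $\Delta_0$ has $b=1+\varepsilon$, and its parameter $a$ is bounded by (3). Proposition 4, applied along subsequences on which $a$ converges, shows that each $\tau_i$ can be recovered from $(z,f)$ with probability tending to one. Given $f$, the $\tau_i$ are independent and uniform on sets of size $(1+o(1))\Delta_0^d$. Fano's inequality gives

$$I(\tau;z\mid f)\ge\sum_iI(\tau_i;z\mid f)\ge(1-o(1))Kd\log\Delta_0.$$

Hence $\Phi_s(\Delta_0)\le\Phi_{s'}(\Delta_0)\le(\varepsilon+o(1))Kd\log\Delta_0$. As $\varepsilon$ is arbitrary,

$$\Phi_s(\Delta_0)=o(K\log D). \tag{13}$$

**Information about the leading digit.** For $\Delta_0\le\Delta\le D$, let $\Theta=\lfloor q\tau/\Delta\rfloor$, taken coordinatewise, and let $G(\Delta)=I(\Theta;z,f)$. We claim that

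$$G(\Delta)=\Phi_s(\Delta/q)-\Phi_s(\Delta)+o(K),\qquad G(\Delta)\le G(\Delta/q), \tag{14}$$

with $o(K)$ uniform in $\Delta$.

For the identity, write $\tau=(\Delta/q)\Theta+\tau'$, where $\tau'$ has range $\Delta/q$ and is independent of $\Theta$. Given $\Theta$, knowing $f$ is the same as knowing $\tau'\bmod1$. Undoing the shifts $(\Delta/q)\Theta$ preserves $Q$. Thus $\mathbb E\,\mathrm{KL}(P_{z|\Theta,f}\|Q)=\Phi_s(\Delta/q)$, and so

$$I(\Theta;z\mid f)=\Phi_s(\Delta/q)-\Phi_s(\Delta).$$

Given $f$, the coordinates of $\Theta$ are independent, and each is within $O(q/\Delta)$ of uniform. So $I(\Theta;f)=o(K)$, and the identity follows.

For the inequality, reveal $\tau\bmod q$, which determines $f$. Write $\tau/q=v+f'$, with $v$ an integer vector and $f'=(\tau/q)\bmod1$. Knowing $\tau\bmod q$ is the same as knowing $f'$. Undoing the shifts $qf'$ leaves images with shifts $qv$.

Since $n$ is odd, the map $\omega\mapsto q\omega\bmod2\pi$ permutes the nonzero frequencies, and it commutes with $\omega\mapsto-\omega$. Extend the data to $-\Omega$ by conjugation and relabel the frequencies by this map. The result follows model (1) with shifts $v$. Shifting by $f'$ then gives model (1) with shifts $\tau/q$.

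These operations are invertible given $f'$. Moreover, $\tau/q$ has range $\Delta/q$ and the same leading digit $\Theta$. Therefore

$$G(\Delta)\le I(\Theta;z,\tau\bmod q)=G(\Delta/q).$$

**Conclusion.** By (14),

$$J\,G(D)\le\sum_{j=0}^{J-1}G(D/q^j)\le\Phi_s(\Delta_0)+o(JK).$$

Since $J$ is of order $\log D$, (13) gives $G(D)=o(K)$. The digit vectors $\Theta_1,\dots,\Theta_K$ are independent and play symmetric roles, so $I(\Theta_1;z)\le G(D)/K\to0$.

By Pinsker's inequality, every estimator of $\Theta_{1,1}/q$ has mean squared error at least $(1-q^{-2})/12-o(1)$. This variable is within $1/q$ of $\tau_{1,1}/D$. Hence $\mathcal R/D^2\ge1/12-C/q-o(1)$. Letting $q\to\infty$ proves Proposition 1. ∎

## Appendix E. Lower bound: outliers

Both arguments use the following change of measure. For an event $\mathcal A$ and a level $h$,

$$P(\mathcal A)\ge e^{-h}\Big[P'(\mathcal A)-P'\Big(\log\frac{dP'}{dP}>h\Big)\Big]. \tag{15}$$

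**Loss of one image.** Reveal $\tau_2,\dots,\tau_K$ and $\tau_1\bmod1$. The integer part $v$ of $\tau_1$ is then uniform on a lattice box $\mathcal V$ with sides $D+O(1)$. The vector

$$x=\frac{\sum_{j\ne1}y_j}{\sqrt{K(1+Ks)}}$$

is standard white noise. Given the other images, $y_1$ has mean $s\sum_{j\ne1}y_j/(1+Ks)$ and variance $(1+ms)/(1+Ks)$ at each frequency. Observing $z_1$ is thus equivalent to observing $\sqrt{\nu_K}\,e_{-v}x$ in standard white noise.

At nonzero integer points with $|t|_\infty\le D$ we have $\kappa(t)=-1/(N_p-1)$. By Lemma 1, with probability tending to one, $\|x\|^2=(1+o(1))M$ and the unit vectors $p_t=e_{-t}x/\|x\|$, $t\in\mathcal V$, have pairwise inner products $o(1)$, uniformly. Fix such an $x$. In real coordinates the model is

$$P:\quad Z=\sqrt\Lambda\,p_v+\mathcal N(0,\mathbf I),\qquad\Lambda=2\nu_K\|x\|^2=(2\alpha+o(1))\log L.$$

Let $\mu_0=\sqrt{2\log L}$ and $\mu=\max(\mu_0,\sqrt\Lambda/2)$. We compare $P$ with a model that has two equal peaks,

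$$P':\quad Z=\mu(p_v+p_{v'})+\mathcal N(0,\mathbf I),$$

where $v,v'$ are independent and uniform on $\mathcal V$.

Under $P'$, the first coordinates of $v$ and $v'$ differ by at least $D/4$ with probability tending to $9/16$. Given $Z$, the two points are exchangeable. So every estimator misses the first coordinate of $v$ by at least $D/8$ with $P'$-probability at least $1/4$, for large $D$.

Put $Z_t=\langle p_t,Z\rangle$. The likelihood ratio of the pair $(v,Z)$ is

$$\frac{dP'}{dP}=\frac1{|\mathcal V|}\sum_{t\in\mathcal V}\exp\Big((\mu-\sqrt\Lambda)Z_v+\mu Z_t-\mu^2\big(1+\langle p_v,p_t\rangle\big)+\frac\Lambda2\Big).$$

With $P'$-probability tending to one, $Z_v$ and $Z_{v'}$ are $(1+o(1))\mu$, and Markov's inequality gives

$$\sum_{t\ne v,v'}e^{\mu_0Z_t}\le L^{2+o(1)}=e^{\mu_0^2}L^{o(1)}.$$

Raising this to the power $\mu/\mu_0\ge1$ and adding the two peaks gives $\sum_te^{\mu Z_t}\le e^{\mu^2}L^{o(1)}$. Consequently,

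$$\log\frac{dP'}{dP}\le\frac{(\sqrt\Lambda-\mu)^2}2+\frac{\mu^2}2-\log L+o(\log L)=(\psi(\alpha)+o(1))\log L.$$

By (15), $\mathcal R\ge D^2L^{-\psi(\alpha)-o(1)}$.

This proves Proposition 2 when $K\to\infty$. It also covers constant $K$ with $\beta>4$, because then

$$K\psi(\beta)-\psi(\alpha)=(K-1)\Big(\frac{K\beta}{2m}-1\Big)\ge0.$$

**Failure of the whole group.** Let $K$ be constant and $1<\beta\le4$. Now let $P$ be the joint law of $\tau$ and the images, normalized to unit variance. Let $P'$ be the same law at an SNR $s'$ for which $b\to\beta'\in(0,1)$.

We may restrict estimators to $[0,D]$. By Proposition 1, any such estimator errs by at least $D/4$ with $P'$-probability at least $\frac1{12}-\frac1{16}-o(1)$.

Given $\tau$, the aligned images at one frequency have covariance $\Sigma$ under $P$ and $\Sigma'$ under $P'$. These matrices have unit diagonal and off-diagonal entries $s/(1+s)$ and $s'/(1+s')$. Under $P'$, the mean of $\log(dP'/dP)$ is

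$$M\big[\operatorname{tr}(\Sigma^{-1}\Sigma')-m-\log\det(\Sigma^{-1}\Sigma')\big]=\tfrac12MmK(s-s')^2+O(Ms^3).$$

Since $Mms^2/2=(\beta+o(1))\log L$, and likewise for $s'$, this equals $\big(K(\sqrt\beta-\sqrt{\beta'})^2+o(1)\big)\log L$. The variance is $M\operatorname{tr}[(\Sigma^{-1}\Sigma'-\mathbf I)^2]=O(\log L)$. Chebyshev's inequality and (15) give

$$\mathcal R\ge D^2L^{-K(\sqrt\beta-\sqrt{\beta'})^2-o(1)}.$$

Letting $\beta'\uparrow1$ gives the exponent $K\psi(\beta)$ and completes the proof of Proposition 2. ∎

## Appendix F. Lower bound: local errors

We use the van Trees inequality [13]. Suppose that a scalar parameter of a regular model has constant Fisher information $I_1$, and that its prior is smooth and compactly supported with Fisher information $I_0$. Then every estimator has mean squared error at least $1/(I_0+I_1)$.

Let $h=(\log L)^{-1/4}$. Let $\xi$ be independent of $\tau$, with a smooth density supported in $[-h,h]$ and $I_0=C/h^2=o(\log L)$. Let $v\in[0,2]^K$ act on the first coordinates of the $K$ shifts, and reveal $\tau^\circ=\tau-\xi v$.

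With probability at least $1-8h\,|\operatorname{supp}v|/D$, the segment $\tau^\circ+[-h,h]v$ lies in the prior box. For every such $\tau^\circ$, the conditional law of $\xi$ is its prior. By (2), the conditional error in $\tau_{1,1}$ is then at least

$$\frac{v_1^2}{\varrho\,\big[m|v|^2-(\sum_iv_i)^2\big]+o(\log L)}.$$

Recall that $m\varrho$ is of order $\log L$.

For $v=(1,0,\dots,0)$, this bound is $(1-o(1))/(K\varrho)\ge(\frac12-o(1))\,\mathrm{CRBS}$. The segment lies in the box with probability tending to one, for every $K$.

For $v=(2,1,\dots,1)$, the bracket equals $2m$, so the bound is $(1-o(1))\,\mathrm{CRBS}$. The segment lies in the box with probability tending to one if $K=O(D)$. Fixing $\tau^\circ$ at the center of the box instead gives the same bound on $\mathcal R_{\max}$ for every $K$. This proves Proposition 3. ∎
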